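# The price of narrow plots in semi-parametric Markov models for multi-type point patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional pseudo likelihood estimator for semi-parametric Markov point processes converges at the rate $|D_n|^{-1/2}$, where $D_n$ is the observation window eroded by the interaction range $R$. We ask how much can be gained from the discarded border zone. We study the intercept contrast of a two-type Strauss process with type-symmetric interactions, observed on well separated convex plots. The baseline is unknown, need not be smooth, and may vanish outside the plots. If it is uniformly bounded, then $n$ plots of inradius less than $R$ allow no error smaller than $n^{-C/\log\log n}$, even when the interactions are known. When plots of inradius greater than $R$ are added, $|D_n|^{-1/2}$ is the minimax rate as soon as $|D_n|$ exceeds a fixed positive power of $n$. If only local averages of the baseline are uniformly bounded outside the plots, the error on narrow plots is at least $\exp\{-C(\log n)^{3/4}\}$. A new estimator attains the exponent $3/4$ when the parameter interval is short and the ranges satisfy a simple condition.

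## 1 Introduction

Multi-type point patterns are often recorded on many small plots. Examples are tree species in forest inventories and cell types in tissue cores. Points near the boundary of a plot then interact with points that were never recorded. The usual remedies are border correction, which conditions on the points within the interaction range $R$ of the boundary, and missing data methods, which integrate out the unrecorded points (Geyer, 1999; Møller and Waagepetersen, 2003).

Jensen, Coeurjolly and Waagepetersen (2025), hereafter JCW, proposed multi-type Markov models with an unspecified baseline $\phi_0$ shared by all types. Their conditional pseudo likelihood eliminates $\phi_0$ and uses border correction. For a window $W_n$, their Theorem 2 gives the rate $|D_n|^{-1/2}$, where $D_n=W_n\ominus R$. Related parametric theory also concerns windows with a large interior (Coeurjolly et al., 2012; Ba and Coeurjolly, 2023). For plot data, however, $D_n$ can be empty however many points are observed. Since $\phi_0$ is unspecified, the unrecorded points cannot be integrated out. It is thus natural to ask whether another estimator could replace $|D_n|$ by $|W_n|$, or by some power of $|W_n|$.

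In this paper we show that it cannot. We use a type-symmetric two-type Strauss model, well separated convex plots, and bounded baselines without smoothness. The type intercept is estimable at the root-$n$ rate from $n$ plots of inradius greater than $R$, and at no polynomial rate from $n$ plots of inradius less than $R$. For a larger baseline class, and under condition C.3 below, we find the minimax error on narrow plots to be $\exp\{-\Theta((\log n)^{3/4})\}$. We know of no earlier minimax lower bound for edge effects in Gibbs point processes.

The closest analogue is in panel data, where unrestricted fixed effects can rule out root-$n$ estimation (Chamberlain, 2010) and are removed by moment conditions (Bonhomme, 2012). Here the nuisance function is common to both types, so any type-specific disturbance has to be produced by the point process itself. Our proofs use the duality between tests and convex hulls (Le Cam, 1973) and moment polynomials for mixtures (Lindsay, 1989). The idea of imitating an external field by auxiliary spins comes from the complexity theory of spin systems (e.g. Goldberg and Jerrum, 2007).

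## 2 Background on two-type Strauss processes

Let $d\ge2$. A configuration $y$ consists of marked points $(u,i)\in\mathbb R^d\times\{1,2\}$. We write $x$ for its locations, $y_A$ for its part in $A$, $|y|$ for its number of points, and $N_1(y)$ for its number of type 1 points. The Papangelou conditional intensity is
$$\lambda\{(u,i),y\}=\phi_0(u)\,e^{\beta 1(i=1)}\prod_{(v,j)\in y}\psi_{ij}(\|u-v\|),\tag{1}$$
where
$$\psi_{11}(r)=\psi_{22}(r)=e^{\gamma_w1(r\le R_w)},\qquad \psi_{12}(r)=\psi_{21}(r)=e^{\gamma_b1(r\le R_b)}.$$
The ranges $R_w,R_b$ are positive. We put $R=\max(R_w,R_b)$ and $q=\psi_{11}(R)/\psi_{12}(R)$.

For finite $y$, let $g_\beta(y)$ be $e^{\beta N_1(y)}$ times the product of the factors $\psi_{ij}$ over unordered pairs in $y$. Then $g_\beta(y\cup z)=g_\beta(y)g_\beta(z)\Psi(y,z)$, where $\Psi(y,z)$ is the product over pairs with one point in each configuration. For a finite measure $\mu$ on $\mathbb R^d$, define a measure $\mu^*$ on configurations by
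$$\int G\,d\mu^*=\sum_{m\ge0}\frac1{m!}\sum_{i_1,\dots,i_m}\int G\{(u_1,i_1),\dots,(u_m,i_m)\}\,\mu(du_1)\cdots\mu(du_m).$$
Points may coincide if $\mu$ has atoms.

Let $Y$ be any Gibbs process with conditional intensity (1), and let $A$ be bounded. Given $Y_{A^c}=z$, the density of $Y_A$ with respect to $(1_A\,du)^*$ is
$$Z(z)^{-1}g_0(y)\prod_{(u,i)\in y}\lambda\{(u,i),z\},\tag{2}$$
where $Z(z)\ge1$ is a normalizing constant (Nguyen and Zessin, 1979).

## 3 Semi-parametric modelling and methodology

### 3.1 Windows and baselines

Fix convex bodies $P$ and $P'$, where $P$ has inradius $\rho<R$ and $P'$ has inradius greater than $R$. The window $W_n$ consists of $n$ translates of $P$, the *narrow* plots, and $n'\ge0$ translates of $P'$, the *wide* plots. The plots are disjoint, so $|D_n|=n'|P'\ominus R|$.

Fix $0<\underline\phi<\bar\phi$ and $M>0$. We consider bounded measurable baselines $\phi_0\ge 0$ with $\underline\phi\le\phi_0\le\bar\phi$ on $W_n$. Among these,

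- $\Phi_\infty$ contains those with $\phi_0\le M$ outside $W_n$;
- $\Phi_1$ contains those for which $\phi_01_{W_n^c}$ has mean at most $M$ over every ball of radius $R$.

Thus $\Phi_\infty\subset\Phi_1$. The interactions are known, and $\beta$ lies in a compact interval $\mathcal B$ of positive length. The *minimax error* $\mathcal E_n(\Phi)$ is the infimum of the $\epsilon$ for which some estimator based on $Y_{W_n}$ satisfies $\mathbb P(|\hat\beta-\beta|>\epsilon)\le1/4$ for all $\beta\in\mathcal B$, all $\phi_0\in\Phi$ and all corresponding Gibbs processes.

### 3.2 Conditional pseudo likelihood

Let $p\{(u,i),y\}=\lambda\{(u,i),y\}/\sum_j\lambda\{(u,j),y\}$, which is free of $\phi_0$. The estimator of JCW maximizes $\sum_{(u,i)\in Y_{D_n}}\log p\{(u,i),Y\setminus(u,i)\}$, here over $\mathcal B$. It ignores the narrow plots.

### 3.3 An estimator for narrow plots

On a very small cell, the unrecorded points typically multiply the odds $e^\beta$ of type 1 by an integer power of $q$. We estimate a polynomial that vanishes at many such values.

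Choose a small cube $U_0$ about the centre of a largest ball in $P$. Choose disjoint balls $U_1,\dots,U_{l_0}\subset P\setminus U_0$ such that every ball $B(w,R)$ with $w\notin P$ that meets $U_0$ contains one of them. Small balls on a fine net of the concentric sphere of radius $\rho/2$ will do. With $L=\log n$ and a small constant $\epsilon_0>0$, put
$$\kappa=\lfloor\epsilon_0L^{1/2}\rfloor,\qquad s=\lfloor\epsilon_0L^{1/4}\rfloor,\qquad S=4s+2.$$
Divide $U_0$ into equal cubes $Q$ of side $h\asymp\exp(-L^{3/4})$.

Let $A_{Q,\nu}$ be the event that the pattern $y$ in a plot has $\kappa$ points of each type in each of $U_1,\dots,U_{l_0}$, has $\nu$ points of type 1 and $S-\nu$ of type 2 in $Q$, and has no other points. Define
$$X_\nu=\frac{\nu!\,(S-\nu)!\,(\kappa!)^{2l_0}}{g_0(y)}\sum_Q|Q|^{1-S}\,1(A_{Q,\nu}),$$
and let $\bar X_\nu$ be its average over the narrow plots. Expand
$$\Upsilon_b(a_1,a_2)=\prod_{|\ell|\le s}(a_1-e^bq^\ell a_2)^2=\sum_{\nu=0}^Sc_\nu(b)\,a_1^\nu a_2^{S-\nu}.$$
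The estimator $\tilde\beta$ minimizes $\hat\Omega(b)=\sum_\nu c_\nu(b)\bar X_\nu$ over $\mathcal B$. The points required in $U_1,\dots,U_{l_0}$ serve to downweight plots with many unrecorded neighbours.

## 4 Asymptotic results

We use the following conditions.

**C.1** $\gamma_w<0$, $\gamma_b\le0$ and $q\ne1$.

**C.2** The plots are at mutual distance at least $\sqrt{\log n}$.

**C.3** The length of $\mathcal B$ is at most $|\log q|/2$, and either $R_w=R_b$ or $\min(R_w,R_b)<\rho$.

Throughout, $n$ is sufficiently large, and $c,C$ denote positive constants that do not depend on $n$, $n'$ or the positions of the plots. We read $0^{-1/2}$ as $\infty$.

**Theorem 1.** *Under C.1–C.2, for all $n'\ge0$,*
$$c\min\left\{|D_n|^{-1/2},\ n^{-C/\log\log n}\right\}\le\mathcal E_n(\Phi_\infty)\le\mathcal E_n(\Phi_1)\le C|D_n|^{-1/2}.$$
*The upper bound is attained by the conditional pseudo likelihood estimator. In particular, for every fixed $\epsilon>0$:*

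*(i) if $D_n$ is empty, then $n^\epsilon\mathcal E_n(\Phi_\infty)\to\infty$;*

*(ii) if $|D_n|\ge n^\epsilon$, then $\mathcal E_n(\Phi_\infty)\asymp|D_n|^{-1/2}$.*

**Theorem 2.** *Let $n'=0$. Under C.1–C.2,*
$$\mathcal E_n(\Phi_1)\ge\exp\{-C(\log n)^{3/4}\}.$$
*If C.3 also holds, the estimator $\tilde\beta$ gives*
$$\mathcal E_n(\Phi_1)\le\exp\{-c(\log n)^{3/4}\}.$$

The proofs are in Sections A–C of the supplementary material. The lower bounds rest on the following observation. Two unrecorded points of opposite types at almost the same place have no joint effect on the type odds, except in thin shells. An observed cluster in such a shell can feel one of them and not the other. If $\rho<R$, every location in the plot can be reached in this way, and mixtures over $\phi_0$ can imitate a change in $\beta$.

Condition C.1 gives local stability. It is satisfied by the within- and between-type Strauss parameters in the simulation study of JCW. Condition C.2 can be weakened: for each $\epsilon>0$, a fixed spacing of order $1/\epsilon$ gives the lower bound of Theorem 1 with $n^{-\epsilon}$ in place of $n^{-C/\log\log n}$ (see the end of Section B). Condition C.3 is used only for $\tilde\beta$, where it prevents confusion of $\beta$ with $\beta\pm\log q$ and keeps the shorter range from reaching $U_0$.

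## 5 Discussion

For this model, neither the volume $|D_n|$ in the rate of JCW nor the erosion distance $R$ can be improved. The lower bounds pass to every larger model, for instance one with unknown interactions or additional covariates. Under C.3 the obstruction is not a lack of identifiability, since $\tilde\beta$ is uniformly consistent. The baselines used for Theorem 1 are also uniformly close to $\bar\phi1_{W_n}$, for which there is no edge effect at all.

The results are asymptotic, and $\tilde\beta$ is not intended for practical use. We have not determined the exact order of $\mathcal E_n(\Phi_\infty)$ on narrow plots; under C.3 it lies between $n^{-C/\log\log n}$ and $\exp\{-c(\log n)^{3/4}\}$. We do not treat the critical case $\rho=R$, Geyer interactions, smooth baselines, or baselines bounded below outside the window.

## Supplementary material

## A Proofs of the upper bounds

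We condition on $Y_{W_n^c}=z$. The plots are then independent with densities (2), and $1\le Z(z)\le C$.

### A.1 Theorem 1

The score contribution of a wide plot has mean zero by the Georgii–Nguyen–Zessin (GNZ) formula, as in Section 3.4 of JCW. It is bounded by the number of points in the plot, whose second moment is bounded by (2). So the total score at $\beta$ is at most $C\sqrt{n'}$ in modulus with probability at least $7/8$.

With probability at least $c$, a wide plot contains exactly one point and that point lies in $D_n$. Such a plot contributes at least $c$ to minus the derivative of the score, throughout $\mathcal B$. All other contributions are non-negative. For large $n'$ there are at least $cn'$ such plots with probability at least $7/8$, and hence $|\hat\beta-\beta|\le C/\sqrt{n'}$. For bounded $n'$ the claim is trivial. ∎

### A.2 Theorem 2

Let $a_i(Q)$ be the mean of $\lambda\{(u,i),z\}$ over $u\in Q$. By (2), one plot satisfies
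$$\mathbb E\Big[\sum_\nu c_\nu(b)X_\nu\,\Big|\,z\Big]=\Xi\sum_Q|Q|\,\Upsilon_b\{a_1(Q),a_2(Q)\}\ge0,\tag{3}$$
where
$$\Xi=Z(z)^{-1}\prod_{l=1}^{l_0}\prod_{i=1}^2\Big(\int_{U_l}\lambda\{(u,i),z\}\,du\Big)^\kappa.$$
Let $\Omega(b)$ be the average of (3) over the plots. For small $\epsilon_0$ we have $X_\nu\le h^{-dS}e^{C(\kappa+S)^2}\le n^{1/4}$, and $\sum_\nu|c_\nu(b)|\le e^{Cs^2}$. Chebyshev's inequality gives $\sup_b|\hat\Omega(b)-\Omega(b)|\le n^{-1/5}$ with probability tending to one, uniformly.

Let $m$ be the number of points of $z$ within distance $R$ of $U_0$. Call $Q$ *cut* if it meets a sphere of radius $R$ about one of these points. The cut cells have total volume at most $Cmh$. By C.3, if $U_0$ is small enough, an uncut cell has $a_1(Q)/a_2(Q)=e^\beta q^{\ell_0}$ for an integer $|\ell_0|\le m$.

Take $b=\beta$. If $m\le s$, only cut cells contribute to (3). If $m>s$, the interaction ball of each of the $m$ points covers some $U_l$. Then $\Xi\le C^\kappa\psi_*^{\kappa s}$, where $\psi_*=\min\{\psi_{11}(R),\psi_{12}(R)\}<1$. Hence
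$$\Omega(\beta)\le e^{C\sqrt L}(sh+\psi_*^{\kappa s})\le\exp(-cL^{3/4}).$$

By GNZ and the definition of $\Phi_1$, the expected number of unrecorded points within distance $R$ of a plot is bounded. By Markov's inequality, with probability at least $0.9$, at least half the plots have at most $C$ such points. For these plots $\Xi\ge c^\kappa$, $a_2(Q)\ge c$ and $|\ell_0|\le C$, and the uncut cells fill at least half of $U_0$. On an uncut cell, $|a_1-e^bq^\ell a_2|$ is at least $c|b-\beta|$ for $\ell=\ell_0$. By C.3 it is at least $c$ for all other $\ell$. Therefore $\Omega(b)\ge e^{-C\sqrt L}(b-\beta)^2$.

Since $\Omega(\tilde\beta)\le\Omega(\beta)+2n^{-1/5}$, the bound follows. ∎

## B Proofs of the lower bounds

We treat $\Phi_\infty$ ("case $\infty$") and $\Phi_1$ ("case 1") together. Put
$$t=L/\log L\ \text{ in case }\infty,\qquad t=L^{3/4}\ \text{ in case 1},\qquad k=\lceil L/t\rceil.$$
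Fix a compact interval $\mathcal B_0\subset\mathcal B\setminus\{0\}$ of positive length. Consider one narrow plot $P\ni0$, and let
$$\Delta_j=\operatorname{diam}P+4jR,\qquad O_j=\{u:\|u\|\le\Delta_j,\ \operatorname{dist}(u,P)\ge(R-\rho)/4\}.$$

For $0\le j\le k$, let $\mathcal M_j$ consist of the measures $\mu=\phi1_P\,du+\mu'$ with the following properties:

- $\bar\phi(1-1/L)^j\le\phi\le\bar\phi$;
- $\mu'$ is carried by $O_j$ and has mass at most $je^{-\sqrt L}/k$;
- in case $\infty$, $\mu'$ has a density bounded by $je^{-\sqrt L}/k$;
- in case 1, $\mu'$ consists of at most $je^{2t}$ atoms, each of mass at most $e^{-t}$.

For a measurable function $T$ of the pattern in $P$ with $|T|\le1$, define
$$F(b,\mu)=\int T(y_P)\,g_b(y)\,\mu^*(dy),\qquad \bar F_j(b)=\sup_{\mu\in\mathcal M_j}|F(b,\mu)|\le C.$$
Thus $F(b,\mu)$ is the mean of $T$ under intercept $b$ and baseline $\mu$, multiplied by a normalizing constant that is at least one. The following inequality is proved in Section C.

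**Proposition 3.** *Uniformly in $T$, $b\in\mathcal B_0$, $0\le j<k$ and $\mu\in\mathcal M_j$,*
$$|\partial_bF(b,\mu)|\le e^{C_1t}\{\bar F_{j+1}(b)+n^{-10}\}.$$

Let $\delta\le e^{-(C_1+3)t}$ and $[\beta,\beta+\delta]\subset\mathcal B_0$. Let $\mathcal P_b$ be the convex hull of the laws of $Y_P$ under intercept $b$, over baselines that belong to the class for the window $P$ and vanish outside $B(0,\Delta_k+R)$. We claim that the $L^1$ distance between $\mathcal P_\beta$ and $\mathcal P_{\beta+\delta}$ is less than $n^{-2}$.

Suppose not. The Hahn–Banach theorem, followed by centring and halving, gives $|T|\le1$ with
$$F(\beta,\mu)\le-n^{-2}/4,\qquad F(\beta+\delta,\mu)\ge n^{-2}/4\tag{4}$$
for all these baselines. In case $\infty$ they include $\mathcal M_k$. In case 1, (4) extends to $\mathcal M_k$ by a limit. Multiply the positions of the atoms by $1-\epsilon$ and spread each atom over a ball of radius $\epsilon^2$. For small $\epsilon$ the baseline is admissible and the interactions among outside points are unchanged. Dominated convergence applies as $\epsilon\to0$.

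By (4), $F(\cdot,\mu)$ has a zero in $[\beta,\beta+\delta]$ for every $\mu\in\mathcal M_k$. Let $F_j$ be the supremum of $\bar F_j$ on this interval. The mean value theorem and Proposition 3 give
$$F_j\le\delta e^{C_1t}(F_{j+1}+n^{-10}).\tag{5}$$
Iterating, $F_0\le Ce^{-3tk}+n^{-10}\le Cn^{-3}$. This contradicts (4) and proves the claim.

We thus have two finitely supported priors on local baselines whose mixtures, under $\beta$ and $\beta+\delta$, are within $n^{-2}$ in $L^1$. Draw from these priors independently for the narrow plots. Put $\phi_0=\bar\phi$ on the wide plots and $\phi_0=0$ everywhere else. As $\Delta_k\le CL^{1/4}$, condition C.2 keeps the supports more than $2R$ apart. Every resulting baseline therefore belongs to the class, and the plots are independent.

The narrow plots contribute at most $1/n$ to the total variation distance between the two mixtures. On a wide plot the laws form an exponential family in $b$ with bounded variance, so their Kullback–Leibler divergence is at most $C\delta^2$. Take
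$$\delta=\min\{e^{-(C_1+3)t},\ c/\sqrt{n'}\}.$$
By Pinsker's inequality the total variation distance is at most $1/4$. Every estimator then has error at least $\delta/2$ with probability at least $3/8$ under some admissible parameter. This proves both lower bounds. ∎

For a fixed spacing, replace $k$ in this argument by a fixed number $j$ of steps and take $\delta=n^{-4/j}$. Then (5) gives $F_0\le n^{-4+o(1)}$, which again contradicts (4). The spacing $2\Delta_j+5R$ suffices.

## C Proof of Proposition 3

Fix $T$, $b$, $j$ and $\mu$. We have $\partial_bF(b,\mu)=\int T(y_P)N_1(y)g_b(y)\,\mu^*(dy)$. Section C.1 bounds such integrals when $N_1$ is replaced by certain other functions. Sections C.2–C.4 write $N_1$ as a sum of those functions outside a negligible set.

The *weight* of a set of configurations is its measure under $g_b\,d\mu^*$. Cover $P$ by finitely many sets of diameter at most $R_w$. Counting pairs of equal type within these sets gives $g_b(y)\le\exp(C|y|-c|y_P|^2)$. The mass outside $P$ is at most $e^{-\sqrt L}$. Hence, for $K=\lceil C_0\sqrt L\rceil$ with $C_0$ large, every measure in $\mathcal M_k$ satisfies
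$$\int_{|y|>K}|y|\,g_b\,d\mu^*\le n^{-10}.\tag{6}$$

### C.1 Functions generated by changes of the baseline

Consider functions $G(x)$ of at most $K$ locations that have a finite representation $G(x)=\sum_\alpha c_\alpha\prod_{u\in x}f_\alpha(u)$, with bounded measurable complex $f_\alpha$. Put
$$\|G\|=\inf\sum_\alpha|c_\alpha|\max(1,\sup|f_\alpha|)^K,$$
where the infimum is over all representations. Then $|G|\le\|G\|$ and $\|GG'\|\le\|G\|\|G'\|$. The indicator that a given set contains no point has norm at most one. For $|f|\le1$, summing over the $(K+1)$th roots of unity $\omega$ gives
$$\sum_{u\in x}f(u)=\frac K{K+1}\sum_\omega\omega^{-1}\prod_{u\in x}\Big(1+\frac{\omega f(u)}K\Big),\qquad\text{so}\quad\Big\|\sum_{u\in x}f(u)\Big\|\le 3K.\tag{7}$$

A *probe* of size $m\le K$ is a list $\pi=(\pi_1,\dots,\pi_m)$ of probability measures on $O_{j+1}$. In case $\infty$ they must have densities bounded by some $\Lambda\ge1$. In case 1 each must be uniform on $\lceil e^t\rceil$ points, with all these points distinct from one another and from the atoms of $\mu$, and we put $\Lambda=1$. Writing $z=\{(w_l,i_l)\}_{l\le m}$, define
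$$\Gamma_\pi(y)=\sum_{i_1,\dots,i_m}\int g_b(z)\Psi(y,z)\,\pi_1(dw_1)\cdots\pi_m(dw_m)\in[0,C^m].$$

**Lemma 4.** *For every such $G$ and every probe,*
$$\Big|\int_{|y|\le K}T(y_P)G(x)\Gamma_\pi(y)g_b(y)\,\mu^*(dy)\Big|\le\|G\|\,L^{CK}(\Lambda e^{2\sqrt L})^m\{\bar F_{j+1}(b)+n^{-10}\}.$$

*Proof.* It suffices to take $G=\prod_uf(u)$. Put $a=\max(1,\sup|f|)$. For $\mathcal S\subseteq\{1,\dots,m\}$ consider
$$\mu_\zeta=\Big(\zeta_0+\zeta_1\frac{\operatorname{Re}f}a+\zeta_2\frac{\operatorname{Im}f}a\Big)\mu+\frac{\zeta_3}{\Lambda e^{2\sqrt L}}\sum_{l\in\mathcal S}\pi_l.$$
This measure lies in $\mathcal M_{j+1}$ when $0\le\zeta_3\le1$ and $|\zeta_0-1+1/(2L)|$, $|\zeta_1|$, $|\zeta_2|$ are at most $1/(6L)$.

Write $F(b,\mu_\zeta)$ as a double integral over configurations $y$ and $z$ from the two summands, and retain only $|y|,|z|\le K$. This gives a polynomial of total degree at most $K$ in $(\zeta_0,\zeta_1,\zeta_2)$ and degree at most $K$ in $\zeta_3$. By (6) it is bounded on the above box by $\bar F_{j+1}(b)+n^{-10}$. Lagrange interpolation at equally spaced nodes in each variable bounds its coefficients by $L^{CK}$ times this number.

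Take the coefficient of $\zeta_3^m$ and evaluate it at $(\zeta_0,\zeta_1,\zeta_2)=(0,a,\mathrm ia)$. Sum over $\mathcal S$ with signs $(-1)^{m-|\mathcal S|}$, which leaves exactly one point from each $\pi_l$. The result is $(\Lambda e^{2\sqrt L})^{-m}$ times the required integral. ∎

### C.2 Choice of a scale

Let $V=B(0,\Delta_j)$ in case $\infty$ and $V=P$ in case 1. On $V$, the measure $\mu$ has bounded density and bounded mass. Call two points of $x\cap V$ *$r$-close* if their cells in the cubic grid of side $r$ coincide or touch. Points less than $r$ apart are $r$-close, and $r$-close points are at most $2\sqrt d\,r$ apart. Let $\Pi(r)$ be the number of $r$-close pairs.

Suppose that $h\le He^{-L^{1/4}}$ and $\Pi(h)=\Pi(H)$. Then any two points are either $h$-close or at least $H$ apart. So $h$-closeness partitions $x\cap V$ into classes, which we call *clusters*. We say that $(h,H,s)$ *fits* $x$ if, in addition, every cluster has at most $s$ points.

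**Lemma 5.** *There are finitely many triples $(h_i,H_i,s_i)$ and functions $\omega_i(x)$ with the following properties.*

*(a) $H_i\le e^{-L^{1/4}}$, $h_i\le H_ie^{-L^{1/4}}$, $s_i\le CL^{1/4}$ and $\log(1/h_i)\le Ct$. In case $\infty$, also $(s_i+k)\log(1/h_i)\le Ct$.*

*(b) $\sum_i\|\omega_i\|\le e^t$.*

*(c) Outside a set of weight $Cn^{-10}$, one $\omega_i(x)$ equals one, the others vanish, and the corresponding triple fits $x$.*

*Proof.* We use three facts.

First, a graph with more than $a^2$ edges contains a forest with more than $a$ edges. Indeed, if a maximal forest has $E$ edges, the graph has at most $E(E+1)/2\le E^2$ edges.

Second, let $E\le L$ and $r_{(1)},\dots,r_{(E)}\le e^{-L^{1/4}}$. Consider the configurations that contain a forest with $E$ edges whose $l$th edge is an $r_{(l)}$-close pair. There are at most $(2E)^{2E}$ labelled shapes for the forest. Using $g_b(y)\le C^{|y|}$ and integrating out leaves one at a time, we find that these configurations have weight at most
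$$C\prod_{l\le E}\big(CE^2r_{(l)}^d\big)\le\prod_{l\le E}r_{(l)}.\tag{8}$$

Third, attach independent random signs $\varepsilon$ to the cells, and let $Q(u)\in\mathbb Z^d$ index the cell of $u$. Then
$$2\Pi(r)+|x\cap V|=\sum_{a\in\{-1,0,1\}^d}\mathbb E\Big[\sum_{u\in x\cap V}\varepsilon_{Q(u)}\sum_{v\in x\cap V}\varepsilon_{Q(v)+a}\Big],$$
so $\|\Pi(r)\|\le CK^2$ by (7). On the set where $\Pi(r)\le E^2$, the indicator of any value of $\Pi(r)$ agrees with a Lagrange polynomial in $\Pi(r)$, of norm at most $L^{CE^2}$. Suppose a rule selects $i$ after adaptively reading at most $D$ such counts, all at most $E^2$. Summing over its possible sequences of readings represents the indicators of its outcomes by functions $\omega_i$ with
$$\sum_i\|\omega_i\|\le L^{CDE^2}.\tag{9}$$

*Case 1.* Let $E=\lceil10L^{1/4}\rceil$, and let $I$ be the least power of two exceeding $E^2$. Put $r_i=\exp(-t-iL^{1/4})$ and $\Pi_i=\Pi(r_i)$ for $0\le i\le I$. By (8), $\Pi_0\le E^2$ outside a set of weight $n^{-10}$. The non-increasing sequence $\Pi_i$ then drops by less than $I$ in $I$ steps.

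Bisect the index range repeatedly, always keeping a half whose drop is less than its length. After $O(\log L)$ readings this finds $i$ with $\Pi_i=\Pi_{i+1}$. The triple $(r_{i+1},r_i,2E)$ fits $x$ and satisfies (a), and (9) gives (b).

*Case $\infty$.* Let $I=\lfloor L^{1/4}\rfloor$, $\tau=250t/I$, $r_i=e^{-i\tau}$ and $\Pi_i=\Pi(r_i)$. Put $E=\lceil10L/\tau\rceil\le I\log L$. By (8), $\Pi_1\le E^2$ outside a set of weight $n^{-10}$. Select the first $i$ with $1\le i\le2I^{5/6}$ and
$$\Pi_i=\Pi_{i+1}\le(2I/i)^2.$$
The triple $(r_{i+1},r_i,\lfloor4I/i\rfloor)$ fits $x$. It satisfies (a), since $\lfloor4I/i\rfloor\ge I^{1/6}\ge k$. Also (9) gives (b), since $IE^2\log L=o(t)$.

Suppose that no index is selected. We claim that $\Pi_i>(I/i)^2$ whenever $I^{2/3}\le i\le I^{5/6}$. Otherwise $\Pi_{i'}\le(2I/i')^2$ for all $i\le i'\le2i$. The sequence must then decrease strictly at each of these indices, so $\Pi_i\ge i+1>(I/i)^2$, a contradiction.

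The closeness graphs are nested. Extending forests from fine to coarse scales therefore gives nested forests with $\lceil I/i\rceil$ edges that are $r_i$-close, for all $i$ in this range. By (8), this event has weight at most
$$\exp\Big(-\tau\sum_{I^{2/3}\le i\le I^{5/6}}I/i\Big)\le\exp(-\tau I\log L/25)=n^{-10}.\qquad∎$$

### C.3 Counting the type 1 points of a cluster

Let $e$ be uniform on the unit sphere. For $v\neq0$, $R'\ge R\ge r\ge0$ and $\epsilon\le1$,
$$\mathbb P\big(\big|\|v+R'e\|-r\big|\le\epsilon\big)\le C(\epsilon/\|v\|)^{1/2}.\tag{10}$$
Indeed, squaring confines $\langle e,v/\|v\|\rangle$ to an interval of length $C\epsilon/\|v\|$. For two independent uniform directions and any $v$, splitting according to whether $\|v+Re_1\|\le\sqrt\epsilon$ gives
$$\mathbb P\big(\big|\|v+Re_1+Re_2\|-r\big|\le\epsilon\big)\le C\epsilon^{1/4}.\tag{11}$$

Let $o\in B(0,\Delta_j)$. Since $P$ is convex with inradius $\rho$, there is a unit vector $e_0$ with $\langle u-o,e_0\rangle\le\rho$ for all $u\in P$. A *frame* at $o$ is an orthonormal pair $(e,e')$ with
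$$\langle e,e_0\rangle\ge\frac{R+\rho}{2R},\qquad\langle e',e_0\rangle\ge0.$$
Because $\rho<R$, frames make up a fixed positive fraction of all orthonormal pairs.

The *sites* of a frame are $w_a=o+Re+aRe'$ for $0\le a\le A$, where $A$ is the first index with $\|w_A\|>\Delta_j+2R$. Then $1\le A\le Ck$. All sites lie in $B(0,\Delta_j+3R)$, at distance at least $(R-\rho)/2$ from $P$. Given $\eta>0$, the frame is *blocked* if some point of $x\setminus B(o,\eta)$ has a distance to some site that is within $5\eta$ of $R_w$ or $R_b$.

**Lemma 6.** *Fix a frame at $o$, a radius $\eta\le e^{-L^{1/4}}$ and an integer $s\le CL^{1/4}$. There is a finite sum $\sum_\alpha G_\alpha(x)\Gamma_{\pi_\alpha}(y)$ that equals $N_1(y_{B(o,\eta)})$ whenever $x\subset B(0,\Delta_j)$, $|x|\le K$, $|x\cap B(o,\eta)|\le s$ and the frame is not blocked. Its probes have size at most $C(s+k)$ and $\Lambda\le\eta^{-C}$, and $\sum_\alpha\|G_\alpha\|\le\exp(CL^{3/4})$.*

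*Proof.* Put $\nu=N_1(y_{B(o,\eta)})$ and fix $0\le\ell\le s$. We represent $q^{\ell\nu}$ and then interpolate.

*Step 1: a balanced configuration.* Let $z$ consist of

- $\ell$ points of type 1 at $w_0-3\eta e$ and $\ell$ points of type 2 at $w_0+3\eta e$;
- one point of each type at $w_a$, for each $1\le a<A$.

A point of $y$ in $B(o,\eta)$ interacts only with the first $\ell$ points. Any other point of $y$ has the same interaction ranges in force for both members of each pair, since the frame is not blocked. Its total factor therefore does not depend on its type. Thus
$$\Psi(y,z)=q^{\ell\nu}\prod_{u\in x}\theta(u).\tag{12}$$
Here $\theta=\psi_{12}(R)^\ell$ on $B(o,\eta)$. Elsewhere $\theta(u)=\bar\psi(\|u-w_0\|)^\ell\prod_{1\le a<A}\bar\psi(\|u-w_a\|)$, with $\bar\psi=\psi_{11}\psi_{12}$. Identity (12) persists if each point of $z$ moves by at most $\eta$. A probe cannot prescribe types, so it remains to extract this particular assignment.

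*Step 2: a tree.* Add a root at $w_A$. It does not interact with $y$. Call the type 1 point at $w_a$, or the root if $a=A$, the $a$th trunk vertex. Make the two points at $w_a$ children of the $(a+1)$th trunk vertex, and make the $2\ell$ points near $w_0$ children of the first. This is a tree with $m\le C(s+k)$ vertices and edges of length $R+O(\eta^2)$.

Keep the root fixed. Give every edge length exactly $R$, and an independent direction that is uniform within angle $\eta^2$ of its original direction. Each vertex moves by at most $CA\eta^2$. The difference of two non-adjacent vertices contains two independent edge vectors, whose directions have joint density at most $C\eta^{-4(d-1)}$ relative to the uniform law.

Put $\epsilon=\eta^{16d}$. By (11), the probability that some non-adjacent pair has distance within $\epsilon$ of $R_w$ or $R_b$ is at most $Cm^2\eta^4<1$. Fix directions for which there is no such pair.

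*Step 3: fixing types up to a global exchange.* Give each edge either the length $R-\eta\epsilon$ or the length $R+\eta\epsilon$. For each of these $2^{m-1}$ choices, take a probe with one measure within distance $\eta^2\epsilon$ of each vertex. In case $\infty$ use uniform distributions on balls, so that $\Lambda\le\eta^{-C}$. All these measures are carried by $O_{j+1}$ and lie within $\eta$ of the original positions.

For given types, the interactions between non-adjacent vertices are the same for all these probes and are constant on their supports. The same holds for the interactions with $y$. An edge with end types $i,i'$ contributes $\psi_{ii'}(R)$ when short and $1$ when long. Since $q\ne1$, both $1(i=i')$ and $1(i\ne i')$ are linear combinations of these two functions.

Hence a combination of the $\Gamma_\pi$, with coefficients of total modulus at most $C^m$, retains only one prescribed assignment of types and the assignment with all types exchanged. By type symmetry these two have the same product of non-adjacent interactions. This product is at least $e^{-Cm^2}$, and we divide by it.

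*Step 4: breaking the symmetry.* Let $\bar z$ be $z$ with types exchanged. Both have $(m-1)/2$ points of type 1, so we also divide by $e^{b(m-1)/2}$. Prescribe the types of $z$, first with a root of type 1 and then with a root of type 2. We obtain
$$e^b\Psi(y,z)+\Psi(y,\bar z)\qquad\text{and}\qquad\Psi(y,z)+e^b\Psi(y,\bar z).$$
As $b$ is bounded away from zero, we can solve for $\Psi(y,z)$. It is a combination of the $\Gamma_\pi$ with coefficients of total modulus at most $e^{Cm^2}$.

*Step 5: interpolation.* Multiply by $\prod_{u\in x}\theta(u)^{-1}$, which has norm at most $e^{CmK}$. By (12) this represents $q^{\ell\nu}$. Lagrange interpolation at $1,q,\dots,q^s$ gives $\nu=\sum_{\ell=0}^sc_\ell q^{\ell\nu}$ for $0\le\nu\le s$, with $\sum_\ell|c_\ell|\le e^{Cs^2}$. Finally, $s^2+m^2+mK\le CL^{3/4}$. ∎

### C.4 Completion of the proof

We first list the possible centres $o$. For each triple of Lemma 5 and each cell $Q$ of side $h_i$ meeting $V$, choose $o\in Q\cap V$ and put $\eta=3\sqrt d\,h_i$ and $s=s_i$. Order the cells. Let $\chi_o$ be $\omega_i$ times the indicator that $Q\cap V$ is occupied and no earlier cell touching $Q$ contains a point of $x\cap V$. Then $\|\chi_o\|\le2\|\omega_i\|$.

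When the conclusion of Lemma 5(c) holds, the centres with $\chi_o=1$ correspond one-to-one to the clusters, and all other $\chi_o$ vanish. The cluster of $o$ is $x\cap B(o,\eta)$, and all remaining points are at least $H_i/2$ from $o$.

In case 1, each atom of $\mu$ is a further centre $o$, with $\chi_o$ the indicator that it is occupied. Take $s=\lceil20L^{1/4}\rceil$. Take $\eta$ to be $e^{-L^{1/4}}$ times the smaller of $1$ and the distance from $o$ to the rest of the support of $\mu$. The configurations in which some atom carries more than $s$ points have weight at most $C(Ce^{-t})^s\le n^{-10}$.

There are at most $(Ck/h_i)^d\le e^{Ct}$ cells per scale and at most $ke^{2t}$ atoms. Hence $\sum_o\|\chi_o\|\le e^{Ct}$. Outside a set of weight $Cn^{-10}$ we have $|y|\le K$ and
$$N_1(y)=\sum_o\chi_o(x)\,N_1(y_{B(o,\eta)}).\tag{13}$$

For each centre, draw $J=\lceil33L^{3/4}\rceil$ independent uniform frames. Fix a configuration outside the exceptional set and a centre with $\chi_o=1$. The direction of $w_a-o$ has bounded density on the sphere. By (10), a frame is therefore blocked with probability at most
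$$CKk\exp(-L^{1/4}/2)\le\exp(-L^{1/4}/3).$$
All $J$ frames are blocked with probability at most $n^{-11}$, and at most $K$ centres have $\chi_o=1$. By Fubini's theorem we can fix the frames so that, outside a set of weight $Cn^{-10}$, every such centre has an unblocked frame.

A frame is unblocked exactly when a certain set contains no point. So the indicator $\chi_{o,l}$ that the $l$th frame is the first unblocked one has norm at most $2^{l-1}$. In (13), replace $N_1(y_{B(o,\eta)})$ by the sum over $l\le J$ of $\chi_{o,l}$ times the expression of Lemma 6 for the $l$th frame. This yields
$$\tilde N(y)=\sum_\alpha G_\alpha(x)\Gamma_{\pi_\alpha}(y),\qquad\sum_\alpha\|G_\alpha\|\le e^{Ct}\,2^J\exp(CL^{3/4})\le e^{Ct}.$$
We have $\tilde N=N_1$ outside a set of weight $Cn^{-10}$, and $|\tilde N|\le e^{Ct}$ whenever $|y|\le K$.

Every probe has size $m\le CL^{1/4}$, so $L^{CK}e^{2m\sqrt L}\le e^{Ct}$. Also $\Lambda^m\le e^{Ct}$. This is trivial in case 1, and in case $\infty$ it is the last inequality of Lemma 5(a). Lemma 4 now gives
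$$\Big|\int_{|y|\le K}T(y_P)\tilde N(y)g_b(y)\,\mu^*(dy)\Big|\le e^{Ct}\{\bar F_{j+1}(b)+n^{-10}\}.$$
By (6) and the bounds on $\tilde N$, this integral differs from $\partial_bF(b,\mu)$ by at most $e^{Ct}n^{-10}$. Proposition 3 follows. ∎
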